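# The gain of non-quadratic prox-functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing technique leaves open the choice of a prox-function for the adjoint set $Q$. We study the largest factor $\mathcal G(Q)$, over all norms, by which an arbitrary prox-function can outperform the best quadratic one. This factor is governed by one affine invariant $C(Q)$, which for symmetric sets is the Gaussian cotype-2 constant of the support function. For every convex body, $\mathcal G(Q)$ lies between $c\,C(Q)^2/\ln(2C(Q))$ and $C(Q)^2$, where $c>0$ does not depend on the dimension. For sums of many terms the answer is exact: $\mathcal G(Q^m)\to C(Q)^2$. In particular, for a sum of absolute values the largest possible gain is $\frac{\pi}{2}$.

**Keywords:** Smoothing, prox-function, Gaussian width, cotype, generic chaining.

## 1 Introduction

**Motivation.** In [8], Nesterov approximates the function
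$$f(x)=\max_{u\in Q}\{\langle Ax,u\rangle-\hat\phi(u)\}$$
by subtracting a multiple of a prox-function $d(u)$ under the maximum. The resulting efficiency estimate is proportional to $\sqrt{D/\sigma}$, where $D$ is the variation of $d$ on $Q$ and $\sigma$ is its convexity parameter.

The examples in [8] fall into two groups. For a *maximum* of $m$ linear forms, $Q$ is a simplex and the preferred prox-function is the entropy. In the $\ell_1$-norm it gives $D/\sigma=\ln m$, while every quadratic function gives at least $\frac{(m-1)^2}{2m}$. For a *sum* of absolute values or of distances, $Q$ is a cube or a product of balls, and only quadratic prox-functions are tried. Could the cube, in some norm, have an "entropy" of its own? Which convex sets have one, and how much can it gain?

Denote by $\mathcal G(Q)$ the largest factor, over all norms, by which an arbitrary prox-function reduces $D/\sigma$ as compared with the best quadratic one. Denote by $C(Q)$ the largest loss in Gaussian width incurred when an affine image of $Q$ is replaced by the best ellipsoid containing it. Precise definitions are given in Section 2. We prove that for every convex body
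$$c\,\frac{C(Q)^2}{\ln(2C(Q))}\le\mathcal G(Q)\le C(Q)^2,\qquad\lim_{m\to\infty}\mathcal G(Q^m)=C(Q)^2. \tag{1.1}$$
Thus, on a family of sets, quadratic prox-functions are optimal up to a constant in all norms *if and only if* $C(Q)$ is bounded.

The closest result in optimization is due to Levy and Duchi [4]. They show that diagonally scaled gradient methods are optimal up to a constant on orthosymmetric quadratically convex sets, for norms with a compatible coordinate structure, and that this fails on $\ell_p$-balls with $p<2$. The relations (1.1) need no structure of the set or of the norm. The best prox-function for a *given* norm is described through martingales in [9, 11], and is computed in [2] in time exponential in the dimension. Optimal smoothing in the Euclidean norm is studied in [10].

The upper bound in (1.1) is short. It adapts the factorization theorems of Kwapień [3] and Maurey [5]. Our main contribution is the two lower bounds, which can be read as converses of Kwapień's theorem. We know of no earlier result of this kind for general convex bodies.

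**Contents.** Section 2 introduces the constant $C(Q)$ and proves the upper bound. In Section 3 we show that this bound is asymptotically exact for products. In Section 4 we construct a norm and an entropy-like prox-function for a single arbitrary body. Section 5 treats the examples, and Section 6 discusses computation and what remains open.

**Notation.** We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the standard Euclidean, $\ell_1$ and $\ell_\infty$ norms. The set $Q\subset R^n$ is a convex body: compact, convex, with non-empty interior. A simplex is considered in its affine hull. The support function of $Q$ is $\xi_Q(y)=\max_{u\in Q}\langle y,u\rangle$. We denote by $\gamma$ a standard Gaussian vector, and by $c$ positive absolute constants, which may change from line to line.

## 2 Quadratic prox-functions and Gaussian width

Let $E$ be the primal space with norm $\|\cdot\|_E$, and let $A:E\to R^n$ be linear. Define
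$$K=\{Ax:\|x\|_E\le1\},\qquad\|u\|=\max_{y\in K}\langle y,u\rangle,\qquad\mathcal S=\mathrm{Conv}\{yy^T:y\in K\}.$$
This is the smallest seminorm on the adjoint space for which the norm of $A$ is at most one. Every norm on $R^n$ arises in this way, with $A=I$.

A prox-function $d$ is continuous on $Q$ and strongly convex with respect to $\|\cdot\|$, with a parameter $\sigma>0$. We normalize it by $\min_Qd=0$ and set $D=\max_Qd$. By [8, Section 2], the function
$$f_\mu(x)=\max_{u\in Q}\{\langle Ax,u\rangle-\hat\phi(u)-\mu d(u)\}$$
satisfies $f_\mu\le f\le f_\mu+\delta$ with $\delta=\mu D$, and its gradient is Lipschitz continuous with $L=\frac1{\mu\sigma}$. Hence
$$L\delta=D/\sigma. \tag{2.1}$$

Let $\Theta$ be the infimum of $D/\sigma$ over all prox-functions. Let $\Theta_q$ be the infimum over quadratic ones with positive definite Hessian. If $Q=Q_1\times\dots\times Q_m$, let $\Theta_s$ be the infimum over those whose Hessian is also block-diagonal. This corresponds to smoothing a sum term by term. The *gain* of $Q$ is
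$$\mathcal G(Q)=\sup\{\Theta_q/\Theta:\ \|\cdot\|\text{ is a norm on }R^n\}.$$

Denote by $\mathcal M(Q)$ the set of matrices $M\succ0$ such that, for some $u_0$,
$$\langle M^{-1}(u-u_0),u-u_0\rangle\le1\quad\forall u\in Q.$$
This set is convex, since the left-hand side is jointly convex in $(M,u_0)$. For $\Sigma\succeq0$ define
$$\rho_Q(\Sigma)=\inf_{M\in\mathcal M(Q)}[\mathrm{tr}\,M\Sigma]^{1/2},\qquad w_Q(\Sigma)=\mathbb E\,\xi_Q(\Sigma^{1/2}\gamma),$$
and put
$$C(Q)=\sup_{\Sigma\succ0}\frac{\rho_Q(\Sigma)}{w_Q(\Sigma)}.$$
Jensen's inequality gives $C(Q)\ge1$, and $C(Q)$ is finite because $Q$ lies between two balls. Since $\rho_Q$ is monotone and $w_Q$ is continuous, the inequality $\rho_Q\le C(Q)w_Q$ holds for singular $\Sigma$ too. Both $C(Q)$ and $\mathcal G(Q)$ are affine invariants. An affine change of variables brings any given $\Sigma\succ0$ to $\Sigma=I$ with $w_Q(I)=1$.

If $Q=-Q$, Lagrange duality gives $\rho_Q(\Sigma)^2=\sup\{\sum_i\xi_Q(y_i)^2:\sum_iy_iy_i^T=\Sigma\}$. So $C(Q)$ is the best constant in the Gaussian cotype-2 inequality
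$$\Big[\sum_i\xi_Q(y_i)^2\Big]^{1/2}\le C\cdot\mathbb E\,\xi_Q\Big(\sum_i\gamma^{(i)}y_i\Big).$$

**Lemma 1** *We have $2\Theta_q=\sup_{\Sigma\in\mathcal S}\rho_Q(\Sigma)^2$. If $Q=Q_1\times\dots\times Q_m$ and $\Sigma_{jj}$ are the diagonal blocks of $\Sigma$, then*
$$2\Theta_s\le\sup_{\Sigma\in\mathcal S}\Big[\sum_j\rho_{Q_j}(\Sigma_{jj})\Big]^2 .$$

**Proof:**
For $M\in\mathcal M(Q)$, the function $\frac12\langle M^{-1}(u-u_0),u-u_0\rangle$ has $D\le\frac12$ and $\frac1\sigma=\max_{y\in K}\langle My,y\rangle$. Conversely, let a quadratic prox-function have Hessian $B$ and attain its minimum on $Q$ at $u_0$. Then $\frac12\langle B(u-u_0),u-u_0\rangle\le D$ on $Q$. Hence $M=2DB^{-1}$ belongs to $\mathcal M(Q)$, and $\langle My,y\rangle\le2D/\sigma$ on $K$. Thus
$$2\Theta_q=\inf_{M\in\mathcal M(Q)}\max_{\Sigma\in\mathcal S}\mathrm{tr}\,M\Sigma,$$
and the minimax theorem gives the first statement.

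The same argument applies to $\Theta_s$ with block-diagonal $M$. If $M_j\in\mathcal M(Q_j)$ and the numbers $\lambda_j>0$ sum to one, then $\mathrm{diag}(M_j/\lambda_j)\in\mathcal M(Q)$. Minimizing $\sum_j\mathrm{tr}(M_j\Sigma_{jj})/\lambda_j$ in $\lambda$ and $M_j$, we get the second statement. □

The next theorem compares quadratic smoothing with *all* smooth approximations, convex or not.

**Theorem 1** *Let $Q=Q_1\times\dots\times Q_m$, $m\ge1$, and $C=\max_jC(Q_j)$. Suppose that $g$ has an $L$-Lipschitz gradient and $g(x)\le\xi_Q(Ax)\le g(x)+\delta$ on $E$. Then*
$$\Theta_s\le C^2L\delta .$$
*In particular, $\mathcal G(Q)\le C^2$.*

**Proof:**
Fix $\Sigma\in\mathcal S$. There is a symmetric random vector $X$ with $\|X\|_E\le1$ and $\mathbb E(AX)(AX)^T=\Sigma$. Take independent copies of $X$ and put $Z=tN^{-1/2}\sum_{i=1}^NX_i$, $t>0$. Adding the terms one at a time, we get
$$\mathbb Eg(Z)\le g(0)+\tfrac12Lt^2\le\tfrac12Lt^2 .$$
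By the central limit theorem and boundedness of the second moments, $\mathbb E\,\xi_Q(AZ)\to t\,w_Q(\Sigma)$ as $N\to\infty$. So $t\,w_Q(\Sigma)\le\delta+\frac12Lt^2$ for all $t>0$, which means that $w_Q(\Sigma)^2\le2L\delta$. On the other hand,
$$\sum_j\rho_{Q_j}(\Sigma_{jj})\le C\sum_jw_{Q_j}(\Sigma_{jj})=C\,w_Q(\Sigma).$$
Now apply Lemma 1. The last statement follows from (2.1) with $\hat\phi=0$. □

## 3 Exact gain for sums

The set $Q^m$ is the adjoint set of the sum $\sum_{j=1}^m\xi_Q(A_jx-b_j)$. We show that for large $m$ the constant in Theorem 1 cannot be improved, even if the quadratic prox-function may couple the terms.

In this section $E=(R^k,|\cdot|_1)$. We use martingales $0=Z_0,Z_1,\dots,Z_N=Z$ in $R^k$ that take finitely many values, and we write
$$V(Z)=\sum_i\mathbb E|Z_i-Z_{i-1}|_1^2 .$$
The first lemma is Pisier's construction [9], with the constant that we need.

**Lemma 2** *If $\mathbb E\,\xi_Q(AZ)\le\beta V(Z)^{1/2}$ for all martingales, then $\Theta\le\frac12\beta^2$.*

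**Proof:**
Define
$$g(y)=\sup_Z\{\mathbb E\,\xi_Q(y+AZ)-\tfrac12V(Z)\},\qquad d(u)=\sup_y\{\langle y,u\rangle-g(y)\}.$$
Since $\xi_Q$ is subadditive, $\xi_Q\le g\le\xi_Q+\frac12\beta^2$. Hence $-\frac12\beta^2\le d\le0$ on $Q$.

Consider the martingales whose first step is $(1-\alpha)h$ with probability $\alpha$, and $-\alpha h$ otherwise. They show that
$$\alpha g(y+(1-\alpha)Ah)+(1-\alpha)g(y-\alpha Ah)\le g(y)+\tfrac12\alpha(1-\alpha)|h|_1^2 .$$
Use the two arguments on the left as trial points for $d(u_1)$ and $d(u_2)$. With $u=\alpha u_1+(1-\alpha)u_2$ we obtain
$$\alpha d(u_1)+(1-\alpha)d(u_2)\ge\langle y,u\rangle-g(y)+\alpha(1-\alpha)\big[\langle Ah,u_1-u_2\rangle-\tfrac12|h|_1^2\big].$$
Maximization in $y$ and $h$ shows that $d$ is strongly convex with $\sigma=1$. To make it continuous on $Q$, compose it with a homothety centered at an interior point, and let the ratio increase to one. □

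The next lemma shows that a polynomial with small coefficients stays small along a martingale, even if it has very many coefficients.

**Lemma 3** *Let $H$ be a symmetric $p$-linear form on $R^k$ with all coefficients in $[-1,1]$, and let $P(x)=H(x,\dots,x)$. Then for every martingale*
$$\mathbb E|P(Z)|^{1/p}\le c_p\,[\ln(2k)\,V(Z)]^{1/2},$$
*where $c_p$ depends only on $p$.*

**Proof:**
Consider all polynomials $P_\alpha(x)=H(x,\dots,x,e_{l_1},\dots,e_{l_{p-i}})$, where the $e_l$ are coordinate vectors and the degree $i=i(\alpha)$ runs from $1$ to $p$. There are at most $pk^p$ of them. Let $q$ be the least positive multiple of $2\,p!$ with $q\ge2p\ln(pk^p)$. For $\theta>0$ put
$$\Psi=\theta+\sum_\alpha P_\alpha^{q/i(\alpha)},\qquad F=\Psi^{1/q},\qquad z_\alpha=P_\alpha^{q/i(\alpha)}/\Psi .$$
Then $z_\alpha\ge0$, $\sum_\alpha z_\alpha\le1$, and $|P_\alpha|=z_\alpha^{i/q}F^i\le F^i$.

Let primes denote derivatives along a direction $h$ with $|h|_1\le1$. Expanding $h$ in coordinate vectors, we get
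$$|P_\alpha'|\le iF^{i-1},\qquad|P_\alpha''|\le i(i-1)F^{i-2}.$$
When no copy of $x$ remains, these bounds use the assumption on the coefficients. Therefore
$$(P_\alpha^{q/i})''\le F^{q-2}\big[q(q-i)z_\alpha^{1-2i/q}+q(i-1)z_\alpha^{1-i/q}\big]\le q^2F^{q-2}z_\alpha^{1-2p/q}.$$
By Hölder's inequality, $\sum_\alpha z_\alpha^{1-2p/q}\le(pk^p)^{2p/q}\le e$. Since $\tau^{2/q}$ is concave in $\tau$,
$$(F^2)''\le\tfrac2qF^{2-q}\Psi''\le2eq .$$
Applying Taylor's formula at each step of the martingale, we obtain $\mathbb EF(Z)^2\le\theta^{2/q}+eqV(Z)$. Finally, $|P|^{1/p}\le F$, and $\theta$ is arbitrarily small. □

**Lemma 4** *For every $m\ge1$ we have $\rho_{Q^m}(I)\ge m\,\rho_Q(I)$.*

**Proof:**
Let $M\in\mathcal M(Q^m)$, and let $B_j$ be the diagonal blocks of $B=M^{-1}$. Put
$$\lambda_j=\min_z\max_{u\in Q}\langle B_j(u-z),u-z\rangle .$$
By the minimax theorem, $\lambda_j=\mathbb E\langle B_j(X_j-\mathbb EX_j),X_j-\mathbb EX_j\rangle$ for some random point $X_j\in Q$. Take these points independent and put $X=(X_1,\dots,X_m)$. Then
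$$\sum_j\lambda_j=\mathbb E\langle B(X-\mathbb EX),X-\mathbb EX\rangle\le1 .$$
Since $\lambda_jB_j^{-1}\in\mathcal M(Q)$ and $M_{jj}\succeq B_j^{-1}$, we get $\mathrm{tr}\,M\ge\rho_Q(I)^2\sum_j\lambda_j^{-1}\ge m^2\rho_Q(I)^2$. □

**Theorem 2** *For every convex body $Q$,*
$$\lim_{m\to\infty}\mathcal G(Q^m)=C(Q)^2 .$$

**Proof:**
By Theorem 1, only the lower bound is needed. Fix $\epsilon\in(0,1)$. We can assume that $w_Q(I)=1$ and $\rho_Q(I)\ge C(Q)-\epsilon$. Let $k=m^3$, and let $\Gamma_1,\dots,\Gamma_m$ be independent $n\times k$ matrices with independent standard Gaussian entries. Stack them into a matrix $\Gamma$ and put $A=\Gamma/m$. Then
$$f(x)\equiv\xi_{Q^m}(Ax)=\frac1m\sum_{j=1}^m\xi_Q(\Gamma_jx).$$

*1. Quadratic prox-functions.* The expected squared Frobenius norm of $\frac1k\Gamma\Gamma^T-I$ is at most $2(nm)^2/k\to0$. So, with probability tending to one, $\frac1k\Gamma\Gamma^T\succeq(1-\epsilon)I$. In this case $\|u\|=|A^Tu|_\infty$ is a norm. Since $\frac1kAA^T\in\mathcal S$, Lemmas 1 and 4 give
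$$2\Theta_q\ge(1-\epsilon)(C(Q)-\epsilon)^2. \tag{3.1}$$

*2. Reduction to moments.* There exist $\bar p$ and $\eta>0$, depending only on $Q$ and $\epsilon$, with the following property. If $\theta\in[0,1]$, and the mixed moments of orders $1,\dots,\bar p$ of a random vector $X\in R^n$ differ from those of $\theta\gamma$ by at most $\eta$, then
$$\mathbb E\,\xi_Q(X)\le1+\epsilon. \tag{3.2}$$
Otherwise, there is a sequence of vectors violating (3.2) whose moments all converge to those of some $\theta\gamma$ with $\theta\in[0,1]$. A Gaussian distribution is determined by its moments, so the sequence converges in distribution. Its second moments are bounded. Hence $\mathbb E\,\xi_Q(X)\to\theta\le1$, a contradiction.

For each monomial $\pi$ on $R^n$ of degree $p(\pi)\in\{1,\dots,\bar p\}$ define
$$P_\pi(x)=\frac1m\sum_{j=1}^m\pi(\Gamma_jx)-\mathbb E\,\pi(|x|\gamma).$$
For $x\ne0$ put $\tau=|x|+\sum_\pi|P_\pi(x)/\eta|^{1/p(\pi)}$. Apply (3.2) with $\theta=|x|/\tau$ to the vector $X=\Gamma_jx/\tau$, where the matrices are fixed and $j$ is uniformly distributed. We get, for all $x$,
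$$f(x)\le(1+\epsilon)\Big[|x|+\sum_\pi|P_\pi(x)/\eta|^{1/p(\pi)}\Big]. \tag{3.3}$$

*3. A better prox-function.* For fixed $x$, the vector $\Gamma_jx$ is distributed as $|x|\gamma$. So $P_\pi$ is a homogeneous polynomial of degree $p(\pi)$, and each coefficient of its symmetric multilinear form is an average of $m$ independent centered variables. All moments of these variables are bounded uniformly in $m$. Hence, for each fixed integer $r$, a coefficient has $2r$-th moment $O(m^{-r})$, and its absolute value exceeds $m^{-1/3}$ with probability $O(m^{-r/3})$. The number of coefficients is polynomial in $m$. Thus, with probability tending to one, none of them exceeds $m^{-1/3}$ in absolute value.

Fix a matrix $\Gamma$ for which this bound and (3.1) hold. For every martingale, $\mathbb E|Z|\le V(Z)^{1/2}$. By (3.3) and Lemma 3,
$$\mathbb Ef(Z)\le(1+\epsilon)\Big[1+\sum_\pi c_{p(\pi)}\big(\eta m^{1/3}\big)^{-1/p(\pi)}\sqrt{\ln(2m^3)}\Big]V(Z)^{1/2}.$$
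The number of monomials does not depend on $m$, so the sum tends to zero. By Lemma 2, $2\Theta\le(1+2\epsilon)^2$ for all large $m$. Compare this with (3.1) and let $\epsilon\to0$. □

## 4 Prox-function for an arbitrary set

For a single body there is no averaging over terms. Instead, we lift $Q$ to a larger adjoint space and use entropy-like functions there. We need two known facts.

**(A)** *Majorizing measure theorem* [12, Chapter 2]. There are sets $T_r\subset Q$, $r\ge0$, with at most $2^{2^r}$ points, such that
$$\sum_{r\ge0}2^{r/2}\,\mathrm{dist}(u,T_r)\le c\,w_Q(I)\quad\forall u\in Q,$$
where the distance is Euclidean.

**(B)** *Concentration on the sphere* (see, e.g., [14, Chapter 5]). Let $\theta$ be uniform on the sphere of radius $\sqrt k$ in $R^k$. Then for every 1-Lipschitz function $F$ and every $\kappa>0$,
$$\mathbb P\big(F(\theta)>\mathbb EF(\theta)+c\sqrt\kappa\big)\le2e^{-\kappa}.$$
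Also, $\mathbb P(|\theta^{(1)}|>t)\le2e^{-t^2/2}$, since the even moments of $\theta^{(1)}$ do not exceed the Gaussian ones.

### 4.1 Decomposition of the set

We can assume that
$$0\in Q,\qquad w_Q(I)=1,\qquad\rho\equiv\rho_Q(I)\ge\tfrac12C(Q).$$
For $u\in Q$ we have $1\ge\mathbb E\langle\gamma,u\rangle_+=|u|/\sqrt{2\pi}$, so $|u|<4$.

Let $R=\lceil16\rho^2\rceil\ge16$, and choose $M\in\mathcal M(Q)$ with $\mathrm{tr}\,M\le4\rho^2$. Since $0\in Q$, the ellipsoid with matrix $4M$ centered at the origin contains $Q$. After a rotation,
$$\sum_i\frac{(u^{(i)})^2}{\lambda_i}\le1\quad\forall u\in Q,\qquad\lambda_1\ge\dots\ge\lambda_n>0,\qquad\sum_i\lambda_i\le R .$$

Split the coordinates into blocks. The first block contains the indices $i\le R$, and block $s\ge2$ contains the indices $R^{s-1}<i\le R^s$. Only non-empty blocks are considered. Let $k_s\le R^s$ be the size of block $s$, let $u_s$ be the corresponding part of $u$, and let $\bar\lambda_s$ be the largest $\lambda_i$ in this block.

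Put $b_s=R^s\bar\lambda_s$. Then $b_1\le R^2$. For $s\ge2$ we have $k_{s-1}\ge\frac12R^{s-1}$, so $b_s$ is at most $2R$ times the sum of the $\lambda_i$ over block $s-1$. Hence $\sum_sb_s\le3R^2$, and the weights
$$\nu_s=\frac1{4R^2}\sum_{l\ge s}R^{(s-l)/2}b_l$$
satisfy $\sum_s\nu_s\le1$.

For $u\in Q$ define the tails $\tau_s=[\sum_{l\ge s}|u_l|^2]^{1/2}$. The numbers $z_l=|u_l|/\bar\lambda_l^{1/2}$ satisfy $\sum_lz_l^2\le1$. By the Cauchy–Schwarz inequality,
$$R^s\tau_s^2\le\Big[\sum_{l\ge s}R^{(s-l)/2}b_l^{1/2}z_l\Big]^2\le4R^2\nu_s\sum_{l\ge s}R^{(s-l)/2}z_l^2 .$$
Consequently,
$$\sum_s\frac{R^s\tau_s^2}{\nu_s}\le6R^2,\qquad\sum_sR^{s/2}\tau_s\le3R. \tag{4.1}$$

The following lemma splits a rotated copy of $Q$ into a part with bounded coordinates and a part with small Euclidean blocks. Splitting the links of a chain by truncation is a known device for empirical processes (see [6]). Here we also cut each link at the block dictated by the tails $\tau_s$. This is what removes the dimension from the estimate.

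**Lemma 5** *Let $t=2\sqrt{\ln R}$. There exist*

- *a block-diagonal matrix $U$ with $U_s^TU_s=k_sI$;*
- *finitely many vectors $\zeta_\alpha$, each supported in one block, with $|\zeta_\alpha|_\infty\le t$;*
- *numbers $\kappa_\alpha\ge1$ with $\sum_\alpha e^{-\kappa_\alpha}\le1$,*

*such that every $u\in Q$ has a representation*
$$Uu=\sum_\alpha\frac{q_\alpha}{\sqrt{\kappa_\alpha}}\,\zeta_\alpha+v$$
*in which, for an absolute constant $\bar c\ge1$,*
$$\sum_\alpha|q_\alpha|\le\bar c,\qquad\sum_s|v_s|\le\bar c,\qquad\sum_s\frac{|v_s|^2}{\nu_s}\le\bar cR^2. \tag{4.2}$$

**Proof:**
*1. The chain.* Take the sets from (A) and replace $T_r$ by $\{0\}\cup T_0\cup\dots\cup T_r$. The new sets increase, and $T_r$ has at most $2^{2^{r+1}}$ points.

Fix $u\in Q$ and put $\delta_j=2^{2-j}$, $j\ge0$. Let $r(j)$ be the least $r$ with $\mathrm{dist}(u,T_r)\le\delta_j$, and let $s(j)$ be the number of blocks with $\tau_s>\delta_j$. Both sequences are non-decreasing, and $s(0)=0$. Take a point of $T_{r(j)}$ nearest to $u$, set its blocks $s>s(j)$ to zero, and call the result $u^j$. Then $u^0=0$ and $|u-u^j|\le2\delta_j$.

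The links $\Delta^j=u^j-u^{j-1}$ satisfy $|\Delta^j|\le6\delta_j$. We have $\Delta^j_s=0$ for $s>s(j)$. Every other block of $\Delta^j$ has the form $(a-a')_s$ with $a,a'\in T_{r(j)}$.

The inequality $s(j)\ge s$ means that $\delta_j<\tau_s$. Summing geometric series and using (4.1), we obtain
$$\sum_{j:\,s(j)\ge s}\delta_j\le2\tau_s,\qquad\sum_{j:\,s(j)\ge1}\delta_jR^{s(j)/2}\le6R. \tag{4.3}$$
Similarly, $r(j)=r\ge1$ implies $\delta_j<\mathrm{dist}(u,T_{r-1})$, so (A) gives $\sum_j\delta_j2^{r(j)/2}\le c$. If $s(j)\ge1$, then (4.1) gives $\delta_j<3R^{1-s(j)/2}$, and therefore $s(j)\le j+2$. Thus
$$\sum_j\delta_j\sqrt{\bar\kappa_j}\le c,\qquad\text{where }\ \bar\kappa_j=2^{r(j)+2}+s(j). \tag{4.4}$$

Choose $J$ so large that the remainder $v^0=U(u-u^J)$ satisfies
$$\sum_s|v^0_s|\le1,\qquad\sum_s|v_s^0|^2/\nu_s\le1$$
for all $u\in Q$ and all matrices $U$ of the stated form. By (4.4), $r(J)\le\bar r$ for some $\bar r$ independent of $u$.

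*2. The rotation.* Consider the indices $\alpha=(r,s,a,a')$ with $r\le\bar r$, $a,a'\in T_r$ and $(a-a')_s\ne0$. Let $e_\alpha$ be the unit vector along $(a-a')_s$, and put $\kappa_\alpha=2^{r+2}+s$. Then
$$\sum_\alpha e^{-\kappa_\alpha}\le\sum_{s\ge1}e^{-s}\sum_{r\ge0}(2/e)^{2^{r+2}}<\tfrac14 .$$

Let $U_s$ be $\sqrt{k_s}$ times a uniformly distributed orthogonal matrix. Write $U_se_\alpha=\zeta_\alpha+\eta_\alpha$, where $\zeta_\alpha$ is the nearest point of the cube $[-t,t]^{k_s}$. The length $|\eta_\alpha|$ is a 1-Lipschitz function of $U_se_\alpha$, and
$$\mathbb E|\eta_\alpha|^2\le k_s\int_0^\infty4z\,e^{-(t+z)^2/2}dz\le4k_se^{-t^2/2}=4k_s/R^2 .$$
By (B) and the union bound, we can fix $U$ such that for all $\alpha$
$$|\eta_\alpha|\le2R^{s/2-1}+c\sqrt{\kappa_\alpha}. \tag{4.5}$$
We always have $|\eta_\alpha|\le R^{s/2}$ as well.

*3. The representation.* We distribute the terms of
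$$Uu=v^0+\sum_{j=1}^J\sum_{s\le s(j)}U_s\Delta_s^j .$$
If $s\in\{s(j)-1,s(j)\}$, a non-zero term equals $|\Delta_s^j|(\zeta_\alpha+\eta_\alpha)$ for some $\alpha$ with $\kappa_\alpha\le\bar\kappa_j$. We add $|\Delta^j_s|\sqrt{\kappa_\alpha}$ to $q_\alpha$, and $|\Delta_s^j|\eta_\alpha$ to $v$. All other terms, including $v^0$, go entirely to $v$.

The first bound in (4.2) follows from (4.4). By (4.5),
$$\sum_s|v_s|\le1+c\sum_{j:\,s(j)\ge1}\delta_j\big[R^{s(j)/2-1}+\sqrt{\bar\kappa_j}\,\big].$$
Here the terms with $s\le s(j)-2$ are covered because $\sum_{s\le s(j)-2}R^{s/2}\le\frac43R^{s(j)/2-1}$. So the second bound follows from (4.3) and (4.4). Finally, (4.3) gives $|v_s|\le|v_s^0|+12R^{s/2}\tau_s$, and the third bound follows from (4.1). □

### 4.2 The norm and the prox-function

For $\nu>0$, consider the following function on a Euclidean space of any dimension:
$$\varphi_\nu(z)=(|z|+\nu)\ln\Big(1+\frac{|z|}\nu\Big)-|z| .$$
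It is twice continuously differentiable. The eigenvalues of its Hessian are $\frac1{|z|+\nu}$ in the radial direction and $\frac1{|z|}\ln(1+\frac{|z|}\nu)$ in the others. Since $\frac\tau{1+\tau}\le\ln(1+\tau)\le\tau$, we have
$$0\le\varphi_\nu(z)\le|z|\ln\Big(1+\frac{|z|}\nu\Big),\qquad\nabla^2\varphi_\nu(z)\succeq\frac{I}{|z|+\nu}. \tag{4.6}$$
Below, different coordinates of the entropy get different weights, as in multi-scale online learning [1].

**Theorem 3** *There is an absolute constant $c>0$ such that for every convex body $Q$, in any dimension,*
$$\mathcal G(Q)\ge c\,\frac{C(Q)^2}{\ln(2C(Q))}.$$

**Proof:**
In the notation of Lemma 5, define the norm
$$\|u\|=\sum_s|U_su_s|_\infty .$$
Choose the blocks $y_s$ independently, each as a uniformly random row of $U_s$ with a random sign. Then $y$ lies in the dual unit ball $K$, and $\mathbb Eyy^T=I$. So $I\in\mathcal S$, and Lemma 1 gives
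$$\Theta_q\ge\tfrac12\rho^2\ge\tfrac18C(Q)^2. \tag{4.7}$$

Consider the set $W=\{(q,v):\sum_\alpha|q_\alpha|\le\bar c,\ \sum_s|v_s|\le2\bar c\}$. On this set define
$$\mathcal T(q,v)=U^{-1}\Big(\sum_\alpha\frac{q_\alpha}{\sqrt{\kappa_\alpha}}\zeta_\alpha+v\Big),\qquad\hat d(q,v)=\sum_\alpha\frac{t^2}{\kappa_\alpha}\,\varphi_{e^{-\kappa_\alpha}}(q_\alpha)+\sum_s\varphi_{\nu_s}(v_s).$$
By (4.6) and the Cauchy–Schwarz inequality, the second derivative of $\hat d$ on $W$ along a direction $(q',v')$ is at least
$$\frac1{3\bar c}\Big[\Big(t\sum_\alpha\frac{|q'_\alpha|}{\sqrt{\kappa_\alpha}}\Big)^2+\Big(\sum_s|v'_s|\Big)^2\Big]\ge\frac1{6\bar c}\|\mathcal T(q',v')\|^2 .$$
Hence the function
$$d(u)=\min\{\hat d(q,v):\ (q,v)\in W,\ \mathcal T(q,v)=u\}$$
is strongly convex with $\sigma=\frac1{6\bar c}$. The representation (4.2) leaves slack in the constraint on $v$. So $d$ is finite in a neighborhood of $Q$, and therefore continuous on $Q$.

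Clearly, $d\ge0$. For an upper bound on $Q$, take the representation (4.2) and use the inequalities
$$\ln(1+|q_\alpha|e^{\kappa_\alpha})\le\kappa_\alpha+\ln(1+\bar c),\qquad\ln\Big(1+\frac{|v_s|}{\nu_s}\Big)\le2\ln R+\frac{|v_s|}{R^2\nu_s}.$$
Together with (4.6), they give
$$d(u)\le t^2\bar c\,(1+\ln(1+\bar c))+2\bar c\ln R+\bar c\le c\ln R .$$
Since $R\le17C(Q)^2$, we conclude that $\Theta\le c\ln(2C(Q))$. Compare this with (4.7). □

## 5 Application examples

### 5.1 Sums of absolute values and location problems

Consider the function
$$f(x)=\sum_{j=1}^m|A_jx-b_j|,$$
where each $A_j$ has one or several rows. This covers the sum of absolute values and the location problem of [8, Section 4]. The adjoint set is a product of Euclidean unit balls.

For one ball, $\rho(\Sigma)^2=\mathrm{tr}\,\Sigma$. Concavity of the square root gives $w(\Sigma)\ge[\frac2\pi\mathrm{tr}\,\Sigma]^{1/2}$, with equality in rank one. Hence $C^2=\frac\pi2$. Moreover, every block-diagonal matrix in $\mathcal M(Q)$ dominates some $\mathrm{diag}(I/\lambda_j)$ with $\sum_j\lambda_j=1$. So
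$$\Theta_s=\frac12\inf_{\lambda>0}\Big\{\max_{\|x\|_E\le1}\sum_j\frac{|A_jx|^2}{\lambda_j}:\ \sum_j\lambda_j=1\Big\}. \tag{5.1}$$
The corresponding approximation is
$$\sum_j\psi_{\mu\lambda_j}(|A_jx-b_j|),\qquad\psi_\mu(\tau)=\max_{0\le z\le1}\{z\tau-\tfrac12\mu z^2\}.$$

The bound (5.1) holds for all $b_j$. By Theorem 1, in *any* norm, no approximation valid for $b_j=0$ improves it by a factor larger than $\frac\pi2$. For the Euclidean norm and scalar terms, this is the $\frac\pi2$-theorem on semidefinite relaxation [7]. By Theorem 2,
$$\lim_{m\to\infty}\mathcal G([-1,1]^m)=\frac\pi2 .$$
Thus, in suitable norms, the cube does have prox-functions better than all quadratic ones. However, they can reduce the leading term in the efficiency estimate of [8] only by the factor $\sqrt{\pi/2}\approx1.25$.

### 5.2 Sum of singular values

Let $f$ be the nuclear norm of an affine matrix function. Then $Q$ is the unit ball of the spectral norm. The nuclear norm has cotype 2 with a constant independent of the size of the matrices [13]. So $C(Q)$ and $\mathcal G(Q)$ are bounded by absolute constants. Whatever the norm of the primal space is, a suitable quadratic prox-function is optimal up to a constant.

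### 5.3 Maximum of linear forms

For the simplex in $R^m$ with the $\ell_1$-norm, random sign vectors show that the identity operator on its direction space belongs to $\mathcal S$. By symmetry and convexity of $\mathcal M(Q)$, the ellipsoid of minimal trace is the circumscribed ball. Lemma 1 then gives $\Theta_q\ge\frac{(m-1)^2}{2m}$, as stated in the Introduction.

Now let $Q\subset R^n$ be any polytope with $N$ vertices. Choose coordinates in which its circumscribed ellipsoid of minimal volume is the unit ball. Then $\mathrm{tr}\,M\ge n(\det M)^{1/n}\ge n$ for all $M\in\mathcal M(Q)$, while $w_Q(I)\le\sqrt{2\ln N}$. Hence $C(Q)^2\ge\frac n{2\ln N}$, and Theorem 3 gives
$$\mathcal G(Q)\ge c\,\frac{\chi}{\ln(2+\chi)},\qquad\chi=\frac n{\ln N}.$$
So an unbounded gain over quadratic prox-functions occurs in every family of polytopes with $e^{o(n)}$ vertices.

## 6 Implementation issues

The quadratic side of the comparison is convenient for computation. Problem (5.1) is convex in $\lambda$. For the Euclidean norm it is a semidefinite program, and for the $\ell_1$-norm the inner maximum is attained at a coordinate vector. Once the weights are found, the smoothed function costs as much to evaluate as $f$ itself.

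Theorems 2 and 3 are existence results. Their norms are random, and we claim no efficient way to evaluate their prox-functions. Theorem 1 concerns the homogeneous function $\xi_Q(Ax)$, so particular shifts $b_j$ may admit a better smoothing. Finally, Theorem 2 shows that the logarithm in Theorem 3 disappears for long sums. We do not know whether it can be removed for a single body.
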